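# The Cost of Superlinear Convergence in Smooth Matrix-Free Multipliers Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente's multipliers method, for problems with $n_y$ states, $n_u$ controls, and bounds on both, converges linearly with factor $\mathcal O(\mu)$ when its penalty parameter $\mu$ is fixed. We study how much can be gained by changing the penalty function and the update. The methods compared are stationary, continuously differentiable, and matrix-free. They may have any finite memory, and they solve one subproblem per iteration, exactly and at no charge. A gradient of the penalty function takes $K_1$ calls (evaluations, products, or solves), and the update takes $K_2$ more.

Let $m$ be the number of active state bounds. For augmented Lagrangians whose multiplier function has a bounded derivative, the worst-case order $\mu$ cannot be improved if $K_1+K_2<m$. For arbitrary penalty functions there is a threshold at $m=n_y/2$. Superlinear convergence on an open set of our convex quadratic test problems requires $2K_1+K_2\ge\min\{m-n_y/2,\,n_u-m\}$. Conversely, under the usual local assumptions and with the active set known, we construct a superlinearly convergent method with $\mu$ fixed, $K_1\le 40$, and $K_2=\max\{0,\lceil m-n_y/2\rceil\}$. The two bounds agree up to an additive constant when $n_u\ge 3m/2$.

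**Keywords.** Nonlinear programming, state constraints, multipliers method, superlinear convergence, lower bounds, matrix-free methods.

**AMS subject classifications.** 49M37, 90C30, 90C60

## 1 Introduction

We are concerned with problems of the form

$$\text{minimize } f(y,u)\quad\text{subject to}\quad c(y,u)=0,\quad (y,u)\ge0, \tag{1}$$

where $x=(y,u)$ consists of states $y\in\mathbb R^{n_y}$ and controls $u\in\mathbb R^{n_u}$. The Jacobian of $c$ is $\nabla c^\top=(c_y\ \ c_u)$, with $c_y$ square and nonsingular. We write $\ell=f+c^\top\lambda$ for the Lagrangian, $z$ for the multipliers of $y\ge0$, and $m$ for the number of state bounds active at the solution $x^*$.

The method of Vicente [21] minimizes over $x\ge0$ the function

$$f(x)+c(x)^\top\lambda+\frac1{2\mu}\|c(x)\|^2 \tag{2}$$

with $\lambda=-c_y(x)^{-\top}(\nabla_yf(x)-z)$. The multipliers of $y\ge0$ in this subproblem become the next estimate $z^+$. One gradient of (2) needs only two linear solves. Under nondegeneracy, second-order sufficiency, and strict complementarity, [21, Theorem 5.1] gives the local estimate $\|z^+-z^*\|\le\kappa\mu\|z-z^*\|$.

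Two ways to superlinear convergence are offered in [21]. One lets $\mu\to0$, which makes the subproblems ill conditioned. The other takes Newton steps on the dual function, which involves the inverse Hessian of the subproblem. We ask whether another penalty function and another update could give superlinear convergence with $\mu$ fixed and a bounded number of solves.

We answer this for the smooth, stationary, matrix-free methods of Section 2, in which a gradient takes $K_1$ calls and the update takes $K_2$ more. Rates refer to the whole vector carried between iterations, which in [21] is just $z$.

- Suppose the form (2) is kept, with any multiplier function of bounded derivative and any update, and $K=K_1+K_2<m$. Then the worst-case convergence factor is at least $3^{-K}\mu\,(1-\mathcal O(\mu))$ (Theorem 4.1).
- For an arbitrary penalty function, superlinear convergence on an open set of our test problems requires $2K_1+K_2\ge\min\{m-n_y/2,\,n_u-m\}$ (Theorem 5.1).
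- Under the assumptions of [21] and with the active set known, $K_1\le40$ and $K_2=\max\{0,\lceil m-n_y/2\rceil\}$ suffice (Theorem 6.1).

Thus, when $n_u\ge3m/2$, superlinear convergence at a cost independent of the dimensions is possible exactly when $m$ exceeds $n_y/2$ by at most a bounded amount.

Multipliers methods go back to Hestenes [13] and Powell [18]; see Bertsekas [4] and, for subproblems with bounds, Conn, Gould, and Toint [5]. Avelino and Vicente [3] extended [21] to general nonlinear programs. Fernández and Solodov [9] proved linear convergence of the classical method under second-order sufficiency alone. Superlinear convergence with a fixed penalty is known for Newton and secant updates [4, 20]. Secant updates are not differentiable at the solution and lie outside our class. Fletcher's exact penalty function [10, 8] needs no outer iteration, but solves a least-squares problem in each evaluation.

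The closest lower bounds that we know are of two kinds. The first fixes the subproblem: Tao and Yuan [19] treat the relaxed proximal point method, and Park and Ryu [17] treat general methods that use a given resolvent. The second charges for every matrix-vector product [15, 16, 6], and so does not cover exact subproblem solves. Here the method both designs its subproblem and has it solved for free.

We borrow three ideas. Bounding a spectral radius through the polynomial dependence of an iteration matrix on the data follows Arjevani, Shalev-Shwartz, and Shamir [2]. Bounding the order of a matrix through the hypersurface where it is singular is in the spirit of Mignon and Ressayre [14]. Our construction is built on the exact augmented Lagrangian of Di Pillo and Grippo [7].

Section 2 defines the methods, and Section 3 differentiates their iteration maps. Sections 4 and 5 contain the lower bounds, and Section 6 the construction. Open questions are collected in Section 7.

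## 2 The class of methods

The problem is accessed through *calls*, modeled on the interface in [12]. A call is one of the following operations, at a point and with vectors chosen by the method:

- an evaluation of $f$, $\nabla f$, and $c$;
- a product of one vector with $\nabla c$, $\nabla c^\top$, or $\nabla^2_{xx}\ell(x,\lambda)$;
- a linearized state solve $(r,\Delta u)\mapsto c_y^{-1}(r-c_u\Delta u)$;
- an adjoint solve $q\mapsto(c_y^{-\top}q,\ c_u^\top c_y^{-\top}q)$.

A method carries a vector $p\in\mathbb R^{n_p}$ that contains $z$ and anything else, such as earlier iterates or stored matrices. It has a penalty function $\Phi(x;p)$ and an update $U(x,p)$. An iteration finds a local solution $\tilde x(p)$ of

$$\text{minimize }\Phi(x;p)\quad\text{subject to}\quad x\ge0 \tag{3}$$

and sets $p^+=U(\tilde x(p),p)$. The inner solver returns only $\tilde x(p)$.

**Definition 2.1** *A method is smooth of cost $(K_1,K_2)$ if there is a fixed sequence of $K=K_1+K_2$ calls such that:*

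1. *the arguments of each call are $C^1$ functions of $x$, $p$, and the earlier results;*
2. *$\nabla_x\Phi$ is a $C^1$ function of $x$, $p$, and the first $K_1$ results;*
3. *$U$ is a $C^1$ function of $x$, $p$, and all the results.*

*These functions are defined on open sets and do not depend on $f$ and $c$.*

The functions may depend on $\mu$, the dimensions, and the active set, and no limit is placed on their arithmetic cost. The method of [21] has $p=z$, $U=\nabla_y\Phi$, and cost $(5,0)$.

We now describe the test problems. Let $1\le m\le\min\{n_y,n_u\}$ and $\mathcal A=\{1,\dots,m\}$. Let $\mathcal I$ index the other states, and let $e$ denote a vector of ones. Set

$$f=\tfrac12(u-e)^\top H(u-e)-g^\top(u-e)+e^\top y_{\mathcal A},\qquad c=\begin{pmatrix}y_{\mathcal A}+S(u-e)-b\\ y_{\mathcal I}-e\end{pmatrix}.$$

This is the slack form of the black-box formulation in [21], where a product with $S$ or $S^\top$ stands for a sensitivity or adjoint computation. The data are

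$$M=\begin{pmatrix}H&S^\top\\S&0\end{pmatrix},\qquad h=\begin{pmatrix}g\\b\end{pmatrix}.$$

Let $\mathcal M$ be the linear space of all symmetric matrices of this form. If $H$ is positive definite, $S$ has rank $m$, and $h$ is small, the solution is

$$y^*_{\mathcal A}=0,\quad y^*_{\mathcal I}=e,\quad z^*_{\mathcal I}=0,\quad \begin{pmatrix}u^*-e\\z^*_{\mathcal A}-e\end{pmatrix}=M^{-1}h. \tag{4}$$

It satisfies all the assumptions of [21]. Its free variables are $x_{\mathcal B}=(y_{\mathcal I},u)$, and their number is

$$N=n_y-m+n_u.$$

The result of any call is a polynomial in its arguments, $h$, and a single product $M\xi$. Here $\xi$ is determined by the arguments and has the form $(v,0)$ or $(0,q)$, according to the type of call.

In Sections 3–5, $\mathcal O\subset\mathcal M$ is a nonempty open set on which $H$ is positive definite and $S$ has rank $m$. We require that the method have a regular fixed point at the solution.

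**Assumptions 2.1** *There is a continuous function $p^*(M,h)$ on a neighborhood of $\mathcal O\times\{0\}$ such that:*

1. *The $z$ part of $p^*$ is $z^*$, and $U(x^*,p^*)=p^*$.*
2. *For $p=p^*$, the point $x^*$ is a strictly complementary local solution of (3), and the Hessian $G$ of $\Phi$ with respect to $x_{\mathcal B}$ is nonsingular there.*
3. *Let $\tilde x(p)$ be the branch of solutions through $x^*$. The Jacobian $E$ of $p\mapsto U(\tilde x(p),p)$ at $p^*$ does not have the eigenvalue $1$.*

The *convergence factor* $\rho(M)$ is the spectral radius of $E$ at $h=0$. It is continuous in $M$. For every $\gamma\in(0,\rho(M))$, an open cone of starting points gives errors of order at least $\gamma^j$ (see the Appendix). Local r-superlinear convergence therefore requires $\rho(M)=0$.

The method of [21] satisfies Assumptions 2.1 for every $\mu>0$. Its matrix $E$ equals $\mu(\mu I+SH^{-1}S^\top)^{-1}$ on $z_{\mathcal A}$ and vanishes on $z_{\mathcal I}$.

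## 3 Derivatives of the iteration map

Fix $M_0\in\mathcal O$ and $p_0=p^*(M_0,0)$. Run the $K$ calls at $(x^*,p_0)$ with data $(M_0,0)$. The vectors multiplied by $M_0$ span a subspace $V_0\times W_0$ of $\mathbb R^{n_u}\times\mathbb R^m$, with $\dim V_0+\dim W_0\le K$. Define the affine space

$$\mathcal F=\{M\in\mathcal M:\ M-M_0\text{ vanishes on }V_0\times W_0\}.$$

For every $M\in\mathcal F$, even a singular one, the run at the same point $(x^*,p_0)$ with $h=0$ has the same arguments and results. Hence the Jacobian of $(\nabla_{x_{\mathcal B}}\Phi,U)$ with respect to $(x_{\mathcal B},p,h)$ at that point is defined on all of $\mathcal F$. We write it as

$$\Gamma(M)=\begin{pmatrix}G&G_p&G_h\\U_x&U_p&U_h\end{pmatrix}.$$

By the chain rule, its product with a vector $d$ is given by

$$\xi_i=L_id+\sum_{l<i}L_{il}M\xi_l\quad(1\le i\le K),\qquad \Gamma(M)d=L_0d+\sum_{l\le K}L_{0l}M\xi_l. \tag{5}$$

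The coefficient matrices are the same for all $M\in\mathcal F$, because the functions in Definition 2.1 are differentiated at the same arguments. Each $\xi_i$ has the form $(v,0)$ or $(0,q)$, as determined by $i$. The first block row of $\Gamma$ uses only $\xi_1,\dots,\xi_{K_1}$.

In particular, $\Gamma$ is polynomial on $\mathcal F$. Wherever $G$ is nonsingular, set

$$E=U_p-U_xG^{-1}G_p,\qquad E_h=U_h-U_xG^{-1}G_h.$$

Both lower bounds come from evaluating these formulas at singular matrices $M$, where the method itself need not work.

**Lemma 3.1** *Let a smooth method satisfy Assumptions 2.1.*

*(a) On the connected component of $\mathcal O\cap\mathcal F$ containing $M_0$, we have $p^*(M,0)=p_0$, and $\rho(M)$ is the spectral radius of $E(M)$.*

*(b) If $M\in\mathcal F$ has a null vector $(v,q)$ with $q\ne0$, then $G(M)$ is singular or $E(M)$ has the eigenvalue $1$.*

**Proof:** Consider the system $\nabla_{x_{\mathcal B}}\Phi=0$, $U-p=0$ in the unknowns $(x_{\mathcal B},p)$, with $y_{\mathcal A}=0$. For $h=0$ and all $M\in\mathcal F$, it is solved by $(x^*_{\mathcal B},p_0)$. By Assumptions 2.1, its Jacobian at $(x^*_{\mathcal B},p^*(M,0))$ is nonsingular for $M\in\mathcal O$. The subset of $\mathcal O\cap\mathcal F$ where $p^*(M,0)=p_0$ is therefore open, by the implicit function theorem. It is closed by continuity. This proves (a).

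Differentiating the system with respect to $h$ gives $\partial p^*/\partial h=(I-E)^{-1}E_h$. Let $\Pi$ extract $z_{\mathcal A}$ from $p$. By (4),

$$\Pi\,(I-E)^{-1}E_h\,M=(0\ \ I)$$

near $M_0$ in $\mathcal F$. This identity is rational in $M$, so it holds wherever $G$ and $I-E$ are nonsingular in $\mathcal F$. Applied to a null vector $(v,q)$ of $M$, it gives $q=0$. $\square$

## 4 The convergence factor of augmented Lagrangians

Let $\mathcal T\subset\mathcal M$ consist of the matrices with $H=I$ and all singular values of $S$ in $[1/4,1]$. On $\mathcal T$ the method of [21] has $\rho\le16\mu$. The next theorem shows that this order is optimal, whatever the update and the memory.

**Theorem 4.1** *Let a smooth method with $K=K_1+K_2<m$ satisfy Assumptions 2.1 with $\mathcal O\supset\mathcal T$. Suppose that $\Phi$ has the form (2), where $\lambda=\lambda(x,p)$ is obtained by a fixed $C^1$ function from $x$, $p$, and the results of the calls. Suppose also that $\|\nabla_x\lambda(x^*,p^*)\|\le\Lambda$ for $M\in\mathcal T$ and $h=0$. Then*

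$$\max_{M\in\mathcal T}\rho(M)\ \ge\ 3^{-K}\mu\,(1-\kappa\mu),$$

*where $\kappa$ depends only on $K$, $\Lambda$, $n_y$, and $n_u$.*

**Proof:** By enlarging $\kappa$, we may assume that $\mu$ is small. Take $H_0=I$ and $S_0=(I\ \ 0)$. Since $K<m$, there is a unit vector $q\perp W_0+S_0V_0$. Define $M(t)$ by

$$H=I,\qquad S(t)=\big(I+(t-1)qq^\top\big)S_0.$$

This line lies in $\mathcal F$, and $M(t)\in\mathcal T$ for $t\in[1/4,1]$. The matrix $M(0)$ has the null vector $(0,q)$.

Append the Jacobian of $\lambda$ to $\Gamma$; formula (5) still applies. We claim that every minor of $\Gamma(M(t))$ has degree at most $K$ in $t$.

Let $\mathbf M(t)$ be block diagonal, with $i$th block the restriction of $M(t)$ to vectors of the type of $\xi_i$. Each block is affine in $t$ with slope of rank one. By (5), a square submatrix of $\Gamma$ has the form $A_0+A_1\mathbf M(I-L\mathbf M)^{-1}A_2$, where $A_0,A_1,A_2,L$ are constant and $L$ is strictly block lower triangular. As $\det(I-L\mathbf M)=1$, its determinant is

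$$\det\begin{pmatrix}I-L\mathbf M(t)&-A_2\\A_1\mathbf M(t)&A_0\end{pmatrix}.$$

This matrix is affine in $t$ with slope of rank at most $K$, which proves the claim.

The entries of $X(t)=\det G(t)\,E(t)$ are minors of $\Gamma$, so $X$ is a matrix polynomial of degree at most $K$. Chebyshev's inequality for a real polynomial $\pi$ of degree at most $D$ gives

$$|\pi(0)|\le T_D(5/3)\max_{[1/4,1]}|\pi|\le3^D\max_{[1/4,1]}|\pi|. \tag{6}$$

It extends to the spectral norm of matrix polynomials by testing against unit vectors. Apply it to $X^j$, take $j$th roots, and let $j\to\infty$. If $R$ exceeds the spectral radii of all $X(t)$ with $t\in[1/4,1]$, Cauchy's formula gives $\|X(t)^j\|=\mathcal O(R^j)$ uniformly on that interval. With Lemma 3.1(a), we obtain

$$\text{spectral radius of }X(0)\ \le\ 3^K\max_{[1/4,1]}|\det G(t)|\,\rho(M(t)). \tag{7}$$

It remains to estimate $\det G$. Let $J(t)$ and $B(t)$ be the Jacobians of $c$ and $\lambda$ with respect to $x_{\mathcal B}$. Since $c(x^*)=0$,

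$$G=G_0+\frac1\mu J^\top J,\qquad G_0=\begin{pmatrix}0&0\\0&I\end{pmatrix}+J^\top B+B^\top J,\qquad J=\begin{pmatrix}0&S(t)\\I&0\end{pmatrix}.$$

This holds on $[1/4,1]$, and hence for all $t$, both sides being polynomials. By (6), $\|B(0)\|\le3^K\Lambda$.

The singular values of $J(t)$ are $|t|$ and $n_y-1$ ones. On the null space of $J(t)$, the quadratic form of $G_0$ is the squared norm. Expanding $\det G$ in a basis of right singular vectors of $J$ yields

$$\mu^{n_y}\det G(t)=t^2+\mathcal O(\mu)\quad(1/4\le t\le1),\qquad \mu^{n_y-1}\det G(0)=1+\mathcal O(\mu),$$

with constants depending only on $K$, $\Lambda$, $n_y$, and $n_u$. Thus $G(0)$ is nonsingular. By Lemma 3.1(b), the left side of (7) is at least $|\det G(0)|$, and the theorem follows. $\square$

## 5 The cost of superlinear convergence

We now allow any penalty function. The subproblem has $N$ free variables, while the system (4) has order $n_u+m$. The difference is $2m-n_y$. The following theorem, our main result, shows that a superlinearly convergent method must pay for this deficit in calls.

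**Theorem 5.1** *Let a smooth method of cost $(K_1,K_2)$ satisfy Assumptions 2.1. If*

$$2K_1+K_2<\min\{m-n_y/2,\ n_u-m\}, \tag{8}$$

*then $\rho(M)>0$ on an open dense subset of $\mathcal O$.*

**Proof:** Put $\nu=2K_1+K_2$. By continuity of $\rho$, it suffices to derive a contradiction from $\rho=0$ on a neighborhood of some $M_0\in\mathcal O$.

In that case $E^{n_p}=0$ near $M_0$ in $\mathcal F$. This rational identity holds wherever $G$ is nonsingular. Lemma 3.1(b) then gives

$$\det G(M)=0\quad\text{whenever } M\in\mathcal F\text{ has a null vector }(v,q)\text{ with }q\ne0. \tag{9}$$

We will show that a matrix of order $N$ computed by (5) cannot have this property.

*Step 1: a hypersurface of singular matrices.* Since $\dim V_0<n_u-m$, there is a nonzero $v\in\ker S_0$ with $H_0v\perp V_0$. Since $\dim V_0+\dim W_0<m$, there is $q\notin W_0$ with $S_0^\top q\perp V_0$. Let $r=H_0v+S_0^\top q$. Then $r\perp V_0$ and $r^\top v=v^\top H_0v>0$, so $v\notin V_0$.

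Define $M_1\in\mathcal F$ by

$$H_1=H_0-\frac{rr^\top}{r^\top v},\qquad S_1=S_0.$$

Then $M_1(v,q)=0$. This vector spans the null space, because $M_1$ is a rank-one change of a nonsingular matrix. For $v'\in\ker S_0$ we have $r^\top v'=v^\top H_0v'$, so the Cauchy–Schwarz inequality shows that $M_1$ satisfies

$$v'^\top Hv'>0\quad\text{for all }v'\in\ker S\setminus\operatorname{span}\{v\}. \tag{10}$$

For $M\in\mathcal F$ near $M_1$, let $\tau(M)$ be the simple eigenvalue near zero. Let $\omega(M)=(v(M),q(M))$ be an analytic unit eigenvector. The derivative of $\tau$ in a direction $\dot M$ is $\omega^\top\dot M\omega$, which is nonzero for $\dot H=rr^\top$, $\dot S=0$. So $\tau$ can serve as one of a system of local analytic coordinates on $\mathcal F$.

On $\{\tau=0\}$ near $M_1$, the properties $v\notin V_0$, $q\notin W_0$, and $\operatorname{rank}S=m$ persist. So does (10): the restriction of the form $H$ to $\ker S$ has $v$ in its kernel, and its other eigenvalues remain positive.

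The polynomial $\det G$ is nonzero at $M_0$. By (9), near $M_1$ we can write $\det G=\tau^s\chi$, where $s\ge1$ and $\chi$ is analytic and not identically zero on $\{\tau=0\}$. Let $\Sigma=\{\tau=0,\ \chi\ne0\}$. In a neighborhood in $\mathcal F$ of each point of $\Sigma$,

$$\det G(M)=0\iff\tau(M)=0. \tag{11}$$

The tangent space of $\Sigma$ consists of the $\dot M\in\mathcal M$ that vanish on $V_0\times W_0$ and satisfy $\omega^\top\dot M\omega=0$.

*Step 2: null vectors of $G$.* A continuous matrix function has constant rank on the open set where its rank is largest. After replacing $\Sigma$ by a nonempty open subset, we can therefore choose a smooth nonzero $a(M)\in\mathbb R^N$ with $G(M)a(M)=0$.

Let $\xi_1(M),\dots,\xi_{K_1}(M)$ be given by (5) with $d=(a(M),0,0)$. Define

$$V_l\times W_l=(V_0\times W_0)+\operatorname{span}\{\xi_1,\dots,\xi_l\},\qquad V=V_{K_1},\quad W=W_{K_1}.$$

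Then $\dim V+\dim W\le K+K_1=\nu$. Shrink $\Sigma$ again so that, for every $l$, the dimensions of $V_l$, $W_l$, $V_l+\operatorname{span}\{v\}$, and $W_l+\operatorname{span}\{q\}$ are constant. Fix $M\in\Sigma$.

*Step 3: $v\in V$ and $q\in W$.* Let $\Delta\in\mathcal M$ vanish on $V\times W$. Replacing $M$ by $M+\epsilon\Delta$ does not change the computation of $Ga$ in (5), so $G(M+\epsilon\Delta)a(M)=0$. Write $\omega_\epsilon=\omega(M+\epsilon\Delta)$. By (11), for small $\epsilon$,

$$(M+\epsilon\Delta)\omega_\epsilon=0,\qquad\text{and hence}\qquad\omega_\epsilon^\top\Delta\omega=0. \tag{12}$$

First let $\Delta$ have blocks $\Delta H=\phi\phi^\top$ and $\Delta S=0$, with any $\phi\perp V$. At $\epsilon=0$, (12) gives $\phi^\top v=0$. Thus $v\in V$.

Now suppose $q\notin W$. Choose $\psi\perp W$ with $\psi^\top q=1$. Since $\dim V<n_u-m$, there is a nonzero $\beta\in\ker S$ with $\beta\perp V$. Take $\Delta H=0$ and $\Delta S=\psi\beta^\top$, so that $\Delta\omega=(\beta,0)$. Differentiating (12) at $\epsilon=0$ gives

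$$H\dot v+S^\top\dot q=-\beta,\qquad S\dot v=0,\qquad\beta^\top\dot v=0.$$

Hence $\dot v^\top H\dot v=0$, and $\dot v$ is a multiple of $v$ by (10). Since $Hv=-S^\top q$, the vector $\beta$ lies in the range of $S^\top$. This contradicts $0\ne\beta\in\ker S$. Thus $q\in W$.

*Step 4: counting directions.* Let $i$ and $j$ be the first indices with $v\in V_i$ and $q\in W_j$. They are positive and, by Step 2, the same throughout $\Sigma$. They are distinct, because each $\xi_l$ enlarges at most one of the two spaces. Choose

$$\phi\perp V_{i-1},\quad\phi^\top v=1,\qquad\psi\perp W_{j-1},\quad\psi^\top q=1.$$

Let $\mathcal Z$ be the space of pairs $(\beta,\alpha)\in\mathbb R^{n_u}\times\mathbb R^m$ such that

$$\alpha\perp W+SV,\qquad\beta\perp V+S^\top W+H(V\cap\ker S). \tag{13}$$

Because $\dim SV+\dim(V\cap\ker S)=\dim V$, inequality (8) gives

$$\dim\mathcal Z\ge n_u+m-2\nu>N. \tag{14}$$

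To each $(\beta,\alpha)\in\mathcal Z$ we associate a matrix $\dot M\in\mathcal M$. The table gives its blocks and its action on $(v',q')\in V\times W$.

| Case | $\dot H$ | $\dot S$ | $\dot M(v',q')$ |
|---|---|---|---|
| $j<i$ | $\beta\phi^\top+\phi\beta^\top$ | $\alpha\phi^\top$ | $\big((\phi^\top v')\beta,\ (\phi^\top v')\alpha\big)$ |
| $i<j$ | $0$ | $\alpha\phi^\top+\psi\beta^\top$ | $\big((\psi^\top q')\beta,\ (\phi^\top v')\alpha\big)$ |

In both cases $\dot M$ vanishes on $V_{i-1}\times W_{i-1}$, and $\dot M\omega=(\beta,\alpha)$ is orthogonal to $\omega$. So $\dot M$ is tangent to $\Sigma$. From now on, dots denote derivatives along $\Sigma$ in this direction. Differentiating $M\omega=0$ gives

$$H\dot v+S^\top\dot q=-\beta,\qquad S\dot v=-\alpha. \tag{15}$$

We claim that the linear map $(\beta,\alpha)\mapsto\dot a$ is injective. Suppose $\dot a=0$. Since $\dot M\xi_l=0$ for $l<i$, differentiating (5) gives $\dot\xi_l=0$ for $l\le i$, by induction. By constancy of the dimensions, $v$ is locally a combination, with smooth coefficients, of a fixed basis of $V_0$ and the first blocks of $\xi_1,\dots,\xi_i$. These generators have zero derivative, so $\dot v\in V$. Now (13) and (15) force $\alpha=0$ and $\dot v\in V\cap\ker S$.

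Next, $\dot\xi_l=0$ for all $l\le j$. If $j<i$, this has just been shown. If $i<j$, it follows by the same induction, because $\alpha=0$ makes $\dot M$ vanish on $V\times W_{j-1}$. The argument used for $\dot v$ now gives $\dot q\in W$, and (13) and (15) force $\beta=0$.

Thus $\mathcal Z$ maps injectively into $\mathbb R^N$, contradicting (14). $\square$

## 6 A superlinearly convergent multipliers method

We return to the general problem (1) and show that the term $m-n_y/2$ is attained. The following hypotheses are implied by those of [21, Theorem 5.1].

**Assumptions 6.1** *The functions $f$ and $c$ are $C^3$ near $x^*$, and $c_y(x^*)$ is nonsingular. The point $x^*$ satisfies the first-order conditions with strict complementarity. The gradients of the active constraints are linearly independent, and $\nabla^2_{xx}\ell$ is positive definite on their common null space.*

The active set is taken as known. Near the solution, one subproblem of the method of [21] reveals it, as the proof of Theorem 5.1 there shows.

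The idea is to leave the residuals of some inactive states unpenalized, and to use them as corrections to the multipliers of the active states. This needs at least as many inactive states as active ones. We arrange it by a basis exchange, as in reduced gradient methods [1].

Let $k=\max\{0,\lceil m-n_y/2\rceil\}$ and $T(x)=c_y^{-1}c_u$. Choose a set $\mathcal K$ of $k$ active states. By linear independence, there is a set $\mathcal L$ of $k$ inactive controls for which $C^*=T(x^*)_{\mathcal{KL}}$ is nonsingular. Swapping $y_{\mathcal K}$ with $u_{\mathcal L}$ gives a new partition $x=(y',u')$.

For a nonsingular $k\times k$ matrix $C$, define a matrix $R=R(x,C)$ as follows. Given $r$, let $\Delta u$ vanish outside $\mathcal L$, put

$$\Delta u_{\mathcal L}=C^{-1}(c_y^{-1}r)_{\mathcal K},\qquad\Delta y=c_y^{-1}(r-c_u\Delta u),$$

and let $Rr$ be the $y'$ part of $(\Delta y,\Delta u)$. If $C=T(x)_{\mathcal{KL}}$, then $\Delta y_{\mathcal K}=0$ and $R=c_{y'}(x)^{-1}$. A product with $R$ or $R^\top$ takes at most two solves. When $k=0$, there is no exchange and $R=c_y^{-1}$.

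Let $\mathcal A'$ index the $m-k$ active components of $y'$. There are $n_y-m+k\ge m-k$ inactive components; let $\mathcal D$ index $m-k$ of them. Let $\mathcal U$ index the inactive components of $u'$. All these index sets are fixed in advance.

With $p=(z,C)$, define

$$\begin{aligned}
s&=R\,c(x),\qquad \hat x=(y'-s,\ u'),\\
\zeta_{\mathcal A'}&=z_{\mathcal A'}+s_{\mathcal D},\qquad\zeta_i=0\quad(i\notin\mathcal A'),\\
\lambda&=-R^\top\big(\nabla_{y'}f(x)-\zeta\big),\\
w&=\nabla_{u'}\ell(\hat x,\lambda)-c_{u'}(x)^\top R^\top\big(\nabla_{y'}\ell(\hat x,\lambda)-\zeta\big).
\end{aligned}$$

The penalty function is

$$Q(x;p)=\ell(\hat x,\lambda)+\zeta^\top s+\frac1{2\mu}\Big(\sum_{i\notin\mathcal D}s_i^2+\|w_{\mathcal U}\|^2\Big).$$

**Algorithm 6.1**

1. Choose $\mu>0$ and an initial $p=(z,C)$.
2. Repeat:

   2.1 Compute a local solution $\tilde x$ of (3) with $\Phi=Q$.

   2.2 Set $z^+=\nabla_yQ(\tilde x;p)$ and $C^+=T(\hat x)_{\mathcal{KL}}$, with $\hat x$ evaluated at $(\tilde x,p)$.

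As in [21], $z^+$ is the vector of subproblem multipliers for $y\ge0$, so it is nonnegative.

**Theorem 6.1** *Let Assumptions 6.1 hold, and put $p^*=(z^*,C^*)$. Algorithm 6.1 is smooth of cost $(K_1,k)$ with $K_1\le40$. For every sufficiently small fixed $\mu>0$ and all $p$ near $p^*$, its subproblem has a unique local solution $\tilde x(p)$ near $x^*$. For this solution,*

$$\|\tilde x(p)-x^*\|=\mathcal O(\|p-p^*\|),\qquad\|p^+-p^*\|=o(\|p-p^*\|).$$

*If $f$ and $c$ are $C^4$, then $\|p^+-p^*\|=\mathcal O(\|p-p^*\|^2)$.*

**Proof:** The value of $Q$ takes at most ten calls: two evaluations, two products with $\nabla c$, and three products with $R$ or $R^\top$. Its gradient then takes at most forty (see the Appendix). The matrix $C^+$ takes $k$ linearized state solves.

For the rest of the proof we work in the new partition and drop the primes on $y$ and $u$. Let $y(u)$ solve the state equation near $x^*$. Set

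$$x^0=(y(u),u),\qquad\sigma=y-y(u),\qquad\delta=\|x-x^*\|+\|p-p^*\|.$$

Define $\eta$ like $\zeta$, with $\sigma$ in place of $s$, and let $L(u,\eta)=f(x^0)-\eta^\top y(u)$. At $(x^*,p^*)$, the pair $(\eta,\nabla_uL)$ is the vector of optimal multipliers of the bounds.

Since $R=c_y(x^0)^{-1}+\mathcal O(\delta)$ and $\sigma=\mathcal O(\delta)$, we have

$$s=\sigma+\mathcal O(\delta^2),\qquad\hat x-x^0=(\sigma-s,0)=\mathcal O(\delta^2),\qquad\zeta=\eta+\mathcal O(\delta^2). \tag{16}$$

The vector $\varepsilon=\nabla_y\ell(x^0,\lambda)-\zeta$ vanishes at $(x^*,p^*)$, so it is $\mathcal O(\delta)$. Expanding $\ell$ about $x^0$ gives

$$\ell(\hat x,\lambda)+\zeta^\top s=f(x^0)+\zeta^\top\sigma+\varepsilon^\top(\sigma-s)+\mathcal O(\delta^4)=f(x^0)+\eta^\top\sigma+\mathcal O(\delta^3).$$

Moreover, $\nabla_uL(u,\zeta)=\nabla_u\ell(x^0,\lambda)-c_u(x^0)^\top c_y(x^0)^{-\top}\varepsilon$. Comparing with the definition of $w$ gives $w=\nabla_uL(u,\eta)+\mathcal O(\delta^2)$. Since $\nabla_{u_{\mathcal U}}L=\mathcal O(\delta)$, we conclude that $Q=Q^0+\mathcal O(\delta^3)$, where

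$$Q^0=f(x^0)+\eta^\top\sigma+\frac1{2\mu}\Big(\sum_{i\notin\mathcal D}\sigma_i^2+\|\nabla_{u_{\mathcal U}}L(u,\eta)\|^2\Big).$$

Both functions are $C^2$ in $(x,p)$. Hence their first and second derivatives agree at $(x^*,p^*)$.

Restrict $Q^0$ to the face where the active variables vanish. For fixed $p$, the quantities $\theta=(u_{\mathcal U},\eta_{\mathcal A'})$ and $\sigma_i$, $i\notin\mathcal A'\cup\mathcal D$, are local coordinates on this face. There $\eta^\top y=0$ and $\sigma_{\mathcal A'}=\nabla_{\eta_{\mathcal A'}}L$, so

$$Q^0=L(\theta)+\frac1{2\mu}\|\nabla L(\theta)\|^2+\frac1{2\mu}\sum_{i\notin\mathcal A'\cup\mathcal D}\sigma_i^2.$$

The first two terms are a function of Di Pillo–Grippo type. At the optimal $\theta^*$ we have $\nabla L=0$, and the KKT matrix $M^*=\nabla^2L(\theta^*)$ is nonsingular by Assumptions 6.1. The Hessian of the two terms is $M^*+(M^*)^2/\mu$. It is positive definite whenever $\mu$ is below the smallest singular value of $M^*$.

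Consequently, $Q^0$ has a nondegenerate local minimizer $\bar x(p)$ on the face. It agrees with $x^*$ except that

$$\bar y_{\mathcal D}=y^*_{\mathcal D}+(z^*-z)_{\mathcal A'}.$$

At $\bar x(p)$ all the squared terms vanish, including $\sigma_{\mathcal A'}$. Thus $\nabla_xQ^0(\bar x(p);p)=(\eta^*,\nabla_uL(u^*,\eta^*))$, the optimal multipliers, for every $p$ near $p^*$.

It follows that $x^*$ satisfies strict complementarity and second-order sufficiency for the subproblem with $Q(\cdot\,;p^*)$. The implicit function theorem gives a locally unique $C^1$ solution $\tilde x(p)$. Because the second derivatives of $Q$ and $Q^0$ agree, $\tilde x$ and $\bar x$ have the same derivative at $p^*$.

Therefore both $\nabla_xQ(\tilde x(p);p)$ and the $u$ part of $\tilde x(p)$ have zero derivative at $p^*$. By (16), so do $\hat x$ and $C^+$. The map $p\mapsto p^+$ thus fixes $p^*$ and has zero Jacobian there. It is $C^1$, and it is $C^2$ when $f$ and $c$ are $C^4$. The estimates follow. $\square$

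**Corollary 6.1** *Let $n_u\ge3m/2$ and $k=\max\{0,\lceil m-n_y/2\rceil\}$. Consider the smooth methods that satisfy Assumptions 2.1 with $\rho=0$ throughout some nonempty open set $\mathcal O$. The least value of $2K_1+K_2$ among them lies between $k$ and $k+80$.*

**Proof:** We have $n_u-m\ge m/2\ge m-n_y/2$, so Theorem 5.1 gives the lower bound. For the upper bound, fix a test problem, and choose the index sets and $\mu$ for it as above. These choices remain valid for nearby data, with $p^*=(z^*,S_{\mathcal{KL}})$. The proof of Theorem 6.1 verifies Assumptions 2.1 with $E=0$. $\square$

## 7 Conclusions and future work

Within the class of Theorem 4.1, the factor $\mathcal O(\mu)$ of [21] has the best possible order. Once the active set is known, a different penalty function in the same variables, with the same multiplier update, converges superlinearly if at most half of the state bounds are active. Beyond one half, and for $n_u\ge3m/2$, each further active bound costs one more call, up to an additive constant.

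These statements concern smooth stationary methods with matrix-free access. They do not restrict secant updates or methods that factor the derivative matrices. Algorithm 6.1 is local and serves to establish sharpness; we make no claim about its numerical efficiency.

Three questions remain open. We do not know whether the term $n_u-m$ in (8) is needed. Theorem 5.1 proves that $\rho$ is positive but does not estimate it. Finally, $Q$ differs from $f$ on $\{c=0\}$, unlike (2), and requiring agreement there may raise the cost of superlinear convergence.

## 8 Appendix

**The convergence factor.** Let $\rho>0$ be the spectral radius of $E$. It suffices to treat $\gamma\in(0,\rho)$ larger than every eigenvalue modulus other than $\rho$. Split $p-p^*=d_1+d_0$ along the invariant subspaces for the eigenvalues of modulus $\rho$ and for the others. There are norms and an $\epsilon>0$ such that

$$\|Ed_1\|\ge(\gamma+\epsilon)\|d_1\|,\qquad\|Ed_0\|\le(\gamma-\epsilon)\|d_0\|.$$

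Near $p^*$, each component of the nonlinear remainder has norm at most $\epsilon\max\{\|d_0\|,\|d_1\|\}$. Hence $\|d_0\|\le\|d_1\|$ implies

$$\|d_1^+\|\ge\gamma\|d_1\|\ge\|d_0^+\|.$$

Iterates that start in this cone satisfy $\|d_1^j\|\ge\gamma^j\|d_1^0\|$ for as long as they stay near $p^*$.

**The cost of a gradient.** In reverse differentiation [11], the result of each call is paired with a given vector, and the pairing is differentiated with respect to the arguments of the call. For the calls used in $Q$, this takes at most three further calls:

- An evaluation needs one product with $\nabla^2f=\nabla^2_{xx}\ell(x,0)$ and one with $\nabla c$.
- The pairing $d^\top\nabla c(x)\lambda$ needs $\nabla c^\top d$ and $\sum_i\lambda_i\nabla^2c_i\,d$. The latter is the difference of two products with $\nabla^2_{xx}\ell$.
- Either kind of solve leads to the pairing $q^\top\Delta y$, with $\Delta y=c_y^{-1}(r-c_u\Delta u)$. One solve of the other kind supplies the derivatives with respect to the vector arguments. The gradient in $x$ is $-\sum_i(c_y^{-\top}q)_i\nabla^2c_i\,(\Delta y,\Delta u)$, which takes two Hessian products.

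Ten calls for $Q$ therefore give at most forty for $\nabla_xQ$. When $k=0$, only six of them are solves.
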